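\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The Moreau decompositions of $L_p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the ways of writing the identity of a real $L_p$ space, $1<p<\infty$, $p\ne2$, as a sum of two metric projections. The measure is arbitrary, and the two sets are not assumed to be convex or closed. In a Hilbert space, by Moreau's theorem, every closed convex cone occurs in such a decomposition. We prove that for $p\neq2$ the two sets form, up to isometry, a direct sum of a generalized pair of $p$-order cones and of three pairs modelled on the diagonal of the plane. It follows that the Mazur maps identify the decompositions belonging to any two exponents different from $2$, and that $\ell_p^n$ has only finitely many decompositions when $p\ne2$. For these exponents the formula $x=P_\K x-P_\K(-x)$ holds on $\ell_p^n$ exactly when $\K$ is a product of $p$-order cones, up to the order and signs of the coordinates. The classification also extends the description of the bicontractive linear projections of real $L_p$ spaces to nonlinear mappings.
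\end{abstract}

\section{Introduction}

Splitting a vector into complementary parts is among the oldest tools of linear analysis, and it has two classical nonlinear forms. In a Hilbert space, Moreau's theorem \cite{Moreau} writes each vector as the sum of its metric projections onto a closed convex cone and onto the polar cone. In a Riesz space, each vector is the sum of $x^+$ and $-x^-$. A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN} view both as pairs of \emph{mutually polar retractions}, that is, idempotent mappings whose sum is the identity $I$. For the projections $P$ onto closed convex subsets of $\R^n$ generated by a differentiable strongly quasiconvex function, they show that $I-P$ is a retraction exactly when the range of $P$ is a cone. They ask when $I-P$ can in turn be described like a projection onto a polar cone.

The strongest form of this question asks when $I-P$ is itself a metric projection. In a Hilbert space the answer is given by Moreau's theorem and by Soltan's converse \cite{Soltan}. In Banach spaces, one line of work keeps all cones and changes the second term, which becomes a projection in the dual space transported by the duality mapping \cite{Alber,CR}. Another shows that the original statement cannot hold for all cones. The range of $I-P$ may fail to be convex \cite{KKL}. In a uniformly convex and uniformly smooth space of dimension at least three, it is convex for every cone only if the norm comes from an inner product \cite{Nemeth}. Neither line identifies the individual cones for which Moreau's theorem remains true. The closest published classification known to us concerns subspaces: Byrne and Sullivan \cite{BS} and Bernau and Lacey \cite{BL} proved that a linear projection $\Pi$ of $L_p$ with $\|\Pi\|\le1$ and $\|I-\Pi\|\le1$ is the average of $I$ and an isometric involution.

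Our main result answers the question in all real $L_p$ spaces with $1<p<\infty$, $p\ne2$. Besides the Riesz decomposition and the cones attached to the diagonal of the plane, there is one further source of examples, the $p$-order cone $\{(t,y):t\ge\|y\|_p\}$. It may be taken conditionally, and the positive and negative parts of a coordinate may be bounded by different variables $t$. We prove that there is nothing else.

The central step shows that a decomposition $x=k+l$ can be cut along the level sets of $|l|/|k|$. It is suggested by a standard fact of bi-Hamiltonian geometry (for the recursion operator see \cite{Magri}): a subspace which is Lagrangian for two symplectic forms is invariant under the operator relating them. Since no differentiability of the projections is available, we replace this fact by a scalar inequality and a polygonal approximation in the manner of Nagumo's invariance theorem \cite{Nagumo}. We first fix the terminology, describe the examples and establish the general properties of the decompositions.

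\section{Terminology}

Throughout, scalars are real, $1<p<\infty$, $p'=p/(p-1)$ and $X=L_p(\Omega,\mu)$. We take $\mu$ to be a direct sum of finite measures. This is no restriction, since every $L_p$ space is lattice isometric to one of this kind \cite{Lacey}. Sets and functions are measurable and are identified modulo null sets. Every family of sets then has a supremum, and every finite completely additive measure on these classes has an integrable density. We put $\supp x=\{x\neq0\}$ and call two functions \emph{disjoint} if their supports are disjoint.

A \emph{homomorphism} from a set $E_1$ to a set $E_2$ is a mapping $\Phi$ from the subsets of $E_1$ to the subsets of $E_2$ which preserves complements and arbitrary suprema. It acts on functions by extension of $\Phi(1_E)=1_{\Phi(E)}$. For finite sets, $\Phi$ is the inverse image under a mapping $\pi:E_2\to E_1$, and $\Phi(c)=c\circ\pi$.

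For numbers and for functions we write
\[
Jx=|x|^{p-1}\sgn x,\qquad\text{and we put}\qquad \ip fx=\int fx\,d\mu .
\]
Thus $J:L_p\to L_{p'}$ is a homeomorphism, and $Jx$ is the derivative of $\|\cdot\|^p/p$ at $x$. The metric projection $P_{\mathcal C}$ onto a nonempty closed convex set $\mathcal C\subseteq X$ is single valued and continuous.

We need to separate the two signs of each coordinate. For $E\subseteq\Omega$ let $\wt E=E\times\{-1,1\}$, with the measure $\mu$ on each copy of $E$. For $x\in X$ define on $\wt\Omega$
\[
\hat x(\omega,\eps)=(\eps x(\omega))^+,\qquad s(x)=\{\hat x>0\}.
\]
The inclusion $s(y)\subseteq s(x)$ says that wherever $y\ne0$, the function $x$ is nonzero and has the sign of $y$. Hence
\begin{equation}\label{pos}
y\ne0,\ \ s(y)\subseteq s(x)\quad\Longrightarrow\quad \ip{Jy}x>0\ \text{ and }\ \ip{Jx}y>0 .
\end{equation}
We identify $s(x)$ with $\supp x$ when convenient. For $F\subseteq\wt\Omega$, the \emph{restriction} $x|F$ is the function with $\widehat{x|F}=1_F\hat x$.

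\section{Moreau pairs: definition and examples}

\begin{definition}
Two nonempty sets $\K,\Lc\subseteq X$ form a \emph{Moreau pair} if every $x\in X$ can be written as $x=k+l$, where $k$ is a point of $\K$ nearest to $x$ and $l$ is a point of $\Lc$ nearest to $x$.
\end{definition}

\begin{example}
For $p=2$, mutually polar closed convex cones form a Moreau pair. For every $p$, so do the positive and the negative cones of $X$.
\end{example}

\begin{example}\label{lin}
If $\Pi$ is a linear projection with $\|\Pi\|\le1$ and $\|I-\Pi\|\le1$, then its range and kernel form a Moreau pair. Indeed, $\|x-\Pi x\|=\|(I-\Pi)(x-k)\|\le\|x-k\|$ for $k$ in the range, and similarly for the kernel.
\end{example}

The next two examples are verified in the proof of Theorem \ref{main}.

\begin{example}[Diagonal pairs]
In the space $L_p(D)\oplus_pL_p(D)$ of pairs $(f,g)$, consider
\begin{align*}
&\text{\rm(D1)}&\K&=\{f=g\},&\Lc&=\{f=-g\};\\
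&\text{\rm(D2)}&\K&=\{f=g\ge0\},&\Lc&=\{f+g\le0\};\\
&\text{\rm(D3)}&\K&=\{f+g\le0\},&\Lc&=\{f=g\ge0\}.
\end{align*}
\end{example}

\begin{example}[Lorentz pairs]\label{lor}
Consider the space $L_p(T)\oplus_pL_p(Y)$ of pairs $(t,y)$. Choose a partition of $\wt Y$ into three sets $\Lambda,Z_\K,Z_\Lc$ and a homomorphism $\Phi$ from $T$ to $\Lambda$. For $y\in L_p(Y)$ define $0\le N(y)\in L_p(T)$ by
\[
\int_E N(y)^p=\int_{\Phi(E)}\hat y^{\,p}\qquad(E\subseteq T).
\]
The associated \emph{Lorentz pair} is
\[
\K=\{(t,y):t\ge N(y),\ \hat y=0\text{ on }Z_\Lc\},\qquad
\Lc=\{(t,y):t\le -N(y),\ \hat y=0\text{ on }Z_\K\}.
\]
If $T$ is a single point of mass one and $\Lambda=\wt Y$, then $\K$ is the \emph{$p$-order cone} $\{t\ge\|y\|_p\}$ and $\Lc=-\K$. (For $Y=\emptyset$ this cone is a half-line.) Other choices give the cone $\{t^p\ge\mathbb E(|y|^p\mid\mathcal A),\ t\ge0\}$, with $t$ measurable for a sub-$\sigma$-algebra $\mathcal A$ of a probability space, and the cone $\{t_1\ge\|y^+\|_p,\ t_2\ge\|y^-\|_p\}$.
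\end{example}

\section{Properties of the Moreau pairs}

The following proposition uses only the smoothness and strict convexity of the norm. For closed convex sets in a Hilbert space it is \cite[Theorem 1.2]{Soltan}, and its proof is close to the necessity argument of \cite{NN}.

\begin{proposition}\label{crit}
Nonempty sets $\K,\Lc\subseteq X$ form a Moreau pair if and only if
\begin{enumerate}[\rm(a)]
\item $\ip{Jl}k\le0$ and $\ip{Jk}l\le0$ for all $k\in\K$, $l\in\Lc$;
\item every $x\in X$ is a sum $k+l$ with $k\in\K$, $l\in\Lc$ and $\ip{Jl}k=\ip{Jk}l=0$.
\end{enumerate}
In this case
\begin{equation}\label{polar}
\K=\{x:\ip{Jl}x\le0\ \ \forall l\in\Lc\},\qquad \Lc=\{x:\ip{Jk}x\le0\ \ \forall k\in\K\},
\end{equation}
so both sets are closed convex cones. Moreover, the set $\M=\{(P_\K x,P_\Lc x):x\in X\}$ satisfies
\begin{equation}\label{graph}
\M=\{(k,l)\in\K\times\Lc:\ip{Jl}k=0\}=\{(k,l)\in\K\times\Lc:\ip{Jk}l=0\}.
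\end{equation}
\end{proposition}

\begin{proof}
Let $(\K,\Lc)$ be a Moreau pair and $l\in\Lc$. The decomposition of $l$ must be $0+l$, so $0$ is a point of $\K$ nearest to $l$. Suppose that $0<t<1$, $k\in\K$ and $\|tl-k\|\le\|tl\|$. Then
\[
\|l\|\le\|l-k\|\le(1-t)\|l\|+\|tl-k\|\le\|l\|,
\]
and strict convexity gives $k=0$. Therefore the decomposition of $tl$ is $0+tl$, and $tl\in\Lc$. Similarly $t\K\subseteq\K$. Now $\|l\|\le\|l-tk\|$ for $k\in\K$ and $0<t<1$, whence $\ip{Jl}k\le0$. If $x=k+l$ is a decomposition, comparison with $(1-t)k$ gives $\|l\|\le\|l+tk\|$, whence $\ip{Jl}k\ge0$. By symmetry, (a) and (b) hold.

Conversely, assume (a) and (b). If $x=k+l$ with $k\in\K$, $l\in\Lc$ and $\ip{Jl}k=0$, then
\begin{equation}\label{near}
\|l\|^p=\ip{Jl}x\le\ip{Jl}{x-k'}\le\|l\|^{p-1}\|x-k'\|\qquad(k'\in\K).
\end{equation}
Thus $k$ is nearest to $x$. By symmetry the pair is a Moreau pair. If $x$ belongs to the right side of the first equality in \eqref{polar}, its decomposition satisfies $\|l\|^p=\ip{Jl}x\le0$, so $x\in\K$. This and symmetry prove \eqref{polar}. Nearest points in convex sets are unique, so \eqref{near} also proves \eqref{graph}.
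\end{proof}

In particular, $P_\K$ and $P_\Lc$ are mutually polar retractions. The set $\M$ is closed, and its two components can be multiplied by independent nonnegative scalars. By (a) and \eqref{graph}, all $(k',l'),(k'',l'')\in\M$ satisfy
\begin{equation}\label{mono}
\ip{Jl'-Jl''}{k'-k''}\ge0,\qquad\ip{Jk'-Jk''}{l'-l''}\ge0 .
\end{equation}

\begin{proposition}\label{dual}
If $(\K,\Lc)$ is a Moreau pair in $L_p$, then $(J\K,J\Lc)$ is a Moreau pair in $L_{p'}$, and its set of decompositions is $\{(Jk,Jl):(k,l)\in\M\}$.
\end{proposition}

\begin{proof}
If $\ip{Jy}k\le0$ for all $k\in\K$, then $P_\K y=0$ by the computation \eqref{near}, so $y\in\Lc$. Hence $J\Lc$ is the polar cone of $\K$ in $L_{p'}$. Given $f\in L_{p'}$, let $Jl$ be its metric projection onto this cone, and write $f-Jl=Jk$. The duality mapping of $L_{p'}$ is $J^{-1}$. The optimality condition therefore says that $k$ lies in the bipolar of $\K$, which is $\K$, and that $\ip{Jl}k=0$. Thus $(k,l)\in\M$, and Proposition \ref{crit} applies to $(J\K,J\Lc)$.
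\end{proof}

\section{The Moreau pairs for $p\neq2$}

In the first three subsections, $p\ne2$ and $(\K,\Lc)$ is a fixed Moreau pair in $X$.

\subsection{The splitting of a decomposition}

\begin{lemma}\label{split}
Let $(k,l)\in\M$ and $r=|l|/|k|\in[0,\infty]$, with $0/0=1$. If $\alpha,\beta:[0,\infty]\to[0,\infty)$ are Borel functions and $\alpha(r)k,\ \beta(r)l\in X$, then $(\alpha(r)k,\beta(r)l)\in\M$.
\end{lemma}

\begin{proof}
By Proposition \ref{dual} we may suppose that $p>2$. Put $\delta=\min\{1,p-2\}$ and fix $\lambda>0$. For $(a,b)\in\R^2$ set
\[
m=|a|+|b|,\qquad A=|b|^{p-2},\qquad B=\lambda|a|^{p-2},\qquad h=h(a,b)=\frac A{A+B},
\]
with $h(0,0)=0$. Away from the origin, $h$ is continuous and homogeneous of degree zero.

\medskip\noindent\textbf{A scalar inequality.}
For real $e,\sigma,\tau$ with $|\sigma|=|\tau|=\eta$, let $a'=(1+\sigma h)a-e$, $b'=(1+\tau h)b+e$ and
\[
Q=\bigl(Jb'-J((1+\tau)b)\bigr)\bigl(a'-(1+\sigma)a\bigr)+\lambda(Ja'-Ja)(b'-b).
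\]
We claim that there are $c,C,\eta_0>0$, depending only on $p$ and $\lambda$, such that for $\eta\le\eta_0$
\begin{equation}\label{scalar}
Q\le-c\,(m+|e|)^{p-2}e^2+(p-1)\sigma\tau\,abBh+C\eta^{2+\delta}m^p .
\end{equation}
If $m=0$, then $Q=-(1+\lambda)|e|^p$. Otherwise we may assume by homogeneity that $m=1$. Then $A+B$ is bounded below by a positive constant. The derivative $(p-1)|\cdot|^{p-2}$ of $J$ is $\delta$-H\"older on bounded intervals. Hence, for $|e|\le1$ and up to an error $O((|e|+\eta)^{2+\delta})$, the number $Q/(p-1)$ equals
\[
A\bigl(e-\tau(1-h)b\bigr)\bigl(-e-\sigma(1-h)a\bigr)+B(\sigma ha-e)(\tau hb+e).
\]
Since $A(1-h)=Bh$, the terms linear in $e$ cancel, and this expression is
\[
-(A+B)e^2+\sigma\tau\,abBh .
\]
This proves \eqref{scalar} for $|e|\le e_0$, with a suitable $e_0>0$. At $\sigma=\tau=0$ we have
\[
Q=-(J(b+e)-Jb)e-\lambda(Ja-J(a-e))e\le-2^{2-p}|e|^p,
\]
and passing to $|\sigma|=|\tau|=\eta$ changes $Q$ by $O(\eta(1+|e|)^{p-1})$. So \eqref{scalar} also holds for $|e|\ge e_0$, once $c$ and $\eta_0$ are small enough.

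\medskip\noindent\textbf{One step.}
Evaluate $m,B,h$ at $(k(\omega),l(\omega))$. Let $(k',l')\in\M$ be the decomposition of $(1+\sigma h)k+(1+\tau h)l$. It has the form
\[
k'=(1+\sigma h)k-e,\qquad l'=(1+\tau h)l+e,\qquad e\in X.
\]
Apply the first inequality in \eqref{mono} with $(k'',l'')=((1+\sigma)k,(1+\tau)l)$, and the second with $(k'',l'')=(k,l)$. We get $\int Q\ge0$. With $\gamma=\int klBh$, inequality \eqref{scalar} yields
\[
c\int(m+|e|)^{p-2}e^2\le(p-1)\sigma\tau\gamma+C\eta^{2+\delta}\|m\|^p .
\]
Taking $\tau=\pm\sigma$ and letting $\eta\to0$, we find $\gamma=0$.

Now take $\tau=\sigma$ and consider the Mazur homeomorphism $\Psi(z)=|z|^{p/2-1}z$ of $L_p(\mu;\R^2)$ onto $L_2(\mu;\R^2)$. The set $\Psi(\M)$ is closed, and $h(\Psi z)=h(z)$. Pointwise,
\[
\bigl|\Psi(k',l')-\Psi\bigl((1+\sigma h)(k,l)\bigr)\bigr|^2\le C(m+|e|)^{p-2}e^2 .
\]
The argument applies to any element of $\M$, with the same constants. Consequently, for every $\zeta\in\Psi(\M)$ and $|\sigma|\le\eta_0$ there is $\zeta'\in\Psi(\M)$ with
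\begin{equation}\label{step}
\|\zeta'-(1+\sigma h(\zeta))^{p/2}\zeta\|_2\le C|\sigma|^{1+\delta/2}\|\zeta\|_2 .
\end{equation}

\medskip\noindent\textbf{Iteration.}
Fix $t\in\R$, let $n$ be large, and put $\sigma=t/n$ and $\zeta_0=\Psi(k,l)$. Using \eqref{step} $n$ times, we obtain
\[
\zeta_{j+1}=(1+\sigma h(\zeta_j))^{p/2}\zeta_j+\xi_j\in\Psi(\M),\qquad
\|\xi_j\|_2\le C|\sigma|^{1+\delta/2}\|\zeta_j\|_2 .
\]
The norms $\|\zeta_j\|_2$, $j\le n$, are bounded independently of $n$. Hence $\rho_n=\sum_{j<n}|\xi_j|$ satisfies $\|\rho_n\|_2=O(n^{-\delta/2})$. The functions $g_j=\prod_{i<j}(1+\sigma h(\zeta_i))^{p/2}$ lie between two positive constants independent of $j$ and $n$, and
\[
|\zeta_j-g_j\zeta_0|\le C'\rho_n\qquad(j\le n),
\]
where $C'$ is independent of $n$. Pass to a subsequence along which $\rho_n\to0$ almost everywhere. At almost every point where $\zeta_0\ne0$ we then have $h(\zeta_j)\to h(\zeta_0)$ uniformly in $j\le n$. Thus $g_n\to\exp(pt\,h(\zeta_0)/2)$ there. By dominated convergence, $\zeta_n$ converges in $L_2$, and we conclude that
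\[
\exp(t\,h_\lambda(r))\,(k,l)\in\M,\qquad\text{where }\ h_\lambda(r)=\frac{r^{p-2}}{r^{p-2}+\lambda}.
\]

\medskip\noindent\textbf{Conclusion.}
Multiplying both components by the same positive function does not change $r$. Therefore $\exp(f(r))(k,l)\in\M$ for every $f$ in the linear span of $1$ and the $h_\lambda$, $\lambda>0$. Since
\[
(\lambda-\lambda')h_\lambda h_{\lambda'}=\lambda h_\lambda-\lambda'h_{\lambda'},
\]
the closure of this span in $C[0,\infty]$ is an algebra. It separates points because $p\ne2$, so it is all of $C[0,\infty]$. Positive continuous functions approximate any bounded Borel function $\alpha\ge0$ in $L_p$ of the image of $m^p\mu$ under $r$. Hence $\alpha(r)(k,l)\in\M$ for all such $\alpha$.

In particular, $(Jl)k$ has integral zero over $\{r\in G\}$ for every Borel set $G$. For bounded $\alpha$ and $\beta$ we thus have $\alpha(r)k\in\K$, $\beta(r)l\in\Lc$ and $\ip{J(\beta(r)l)}{\alpha(r)k}=0$, and \eqref{graph} applies. The general case follows by truncation.
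\end{proof}

\subsection{Links}

\begin{definition}
A \emph{link} is a pair $(u,v)$ of disjoint functions with $(v+u,v-u)\in\M$. We call $u$ its \emph{height} and $v$ its \emph{base}.
\end{definition}

By \eqref{graph}, disjoint functions $u,v$ form a link exactly when
\[
v+u\in\K,\qquad v-u\in\Lc,\qquad\|u\|=\|v\|.
\]
The base determines the height, because $P_\K(2v)=v+u$. For two links $(u,v)$ and $(u',v')$, expanding the inequalities $\ip{J(v'\mp u')}{v\pm u}\le0$ gives
\begin{equation}\label{key}
\ip{Jv'}v+\bigl|\ip{Jv'}u-\ip{Ju'}v\bigr|\le\ip{Ju'}u .
\end{equation}

Let $x\in X$ and $(k,l)=(P_\K x,P_\Lc x)$. Put
\[
k_0=1_{\{l=0\}}k,\qquad l_0=1_{\{k=0\}}l,\qquad v'=1_{\{kl>0\}}(k+l),\qquad u'=1_{\{kl<0\}}(k-l).
\]
On $\{kl\neq0\}$ we have $v'+u'=(1+r)k$ and $v'-u'=(1+1/r)l$. By Lemma \ref{split}, $k_0\in\K$, $l_0\in\Lc$, and $(u',v')$ is a link. The four functions are pairwise disjoint, $k_0,l_0,v'$ are restrictions of $x$, and
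\begin{equation}\label{normal}
x=k_0+l_0+v'+1_{\supp u'}\,x .
\end{equation}
We call this the \emph{normal form} of $x$, and always use these letters for its terms.

\begin{lemma}\label{sub}
Let $(u,v)$ be a link. For each $E\subseteq s(u)$ there is exactly one set $\Phi_v(E)\subseteq s(v)$ such that $(u|E,\,v|\Phi_v(E))$ is a link. The mapping $\Phi_v$ is a homomorphism from $s(u)$ to $s(v)$.
\end{lemma}

\begin{proof}
Put $k=v+u$ and $l=v-u$. Let $(k_n,l_n)$ be the decomposition of $x_n=2v+(u|E)/n$. Then $(k_n,l_n)\to(k,l)$ in norm and, along a subsequence, almost everywhere. Let $G_n=\{|l_n|<|k_n|\}$. Since
\[
k_n^2-l_n^2=x_n(k_n-l_n)\qquad\text{and}\qquad k_n-l_n\to2u,
\]
we have $1_{G_n}\to1_E$ almost everywhere on $\supp u$. A subsequence of $1_{G_n}k$ converges weakly to $ck$, where $0\le c\le1$ and $c=1_E$ on $\supp u$.

By Lemma \ref{split}, both $1_{G_n}k_n$ and $(1-1_{G_n})k_n$ lie in $\K$. Since $\K$ is weakly closed, $ck\in\K$ and $(1-c)k\in\K$. Their pairings with $Jl$ are nonpositive and have sum zero, so both vanish. Thus $((1+c)k,l)\in\M$. The ratio of this pair is $1/(1+c)$ on $\supp k$, so Lemma \ref{split} gives $1_{\{c=1\}}(k,l)\in\M$. This is a link with height $u|E$ whose base is a restriction of $v$.

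Write $E^*$ for any subset of $s(v)$ such that $(u|E,v|E^*)$ is a link. Then
\[
\int_{E^*}\hat v^p=\int_E\hat u^p .
\]
If $E$ and $F$ are disjoint, then $E^*$ and $F^*$ are disjoint by \eqref{key}. It follows that any choice of $E^*$ is the complement of any choice of $(s(u)\setminus E)^*$. Hence $E^*$ is unique, and $E\mapsto E^*$ preserves complements and inclusions. It also preserves the two finite measures just displayed, and therefore disjoint unions and all suprema.
\end{proof}

The links in Lemma \ref{sub} are called the \emph{sublinks} of $(u,v)$. Taking positive combinations of disjoint sublinks and passing to the limit, we see that
\begin{equation}\label{mult}
(cu,\Phi_v(c)v)\ \text{ is a link whenever }c\ge0\text{ and }cu\in X .
\end{equation}

\begin{lemma}\label{solid}
Let $(u,v)$ be a link and $s(y)\subseteq s(v)$. Then $y$ is the base of a link $(u',y)$ with $s(u')\subseteq s(u)$, and
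\[
\Phi_y(E\cap s(u'))=\Phi_v(E)\cap s(y)\qquad(E\subseteq s(u)).
\]
\end{lemma}

\begin{proof}
Take the normal form of $y$. We have $\ip{Jk_0}v=\ip{Jk_0}{v-u}\le0$, so $k_0=0$ by \eqref{pos}. Pairing $Jl_0$ with $v+u$ gives $l_0=0$.

Let $F=s(u')\setminus s(u)$. Then $\ip{J(u'|F)}u\le0$, and \eqref{key} gives $\ip{J(v'|\Phi_{v'}(F))}v\le0$. By \eqref{pos} this sublink is zero, so $s(u')\subseteq s(u)$. Hence $y$ vanishes on $\supp u'$, and $y=v'$ by \eqref{normal}.

Finally, the heights $u'|E$ and $u|(s(u)\setminus E)$ are disjoint. By \eqref{key}, so are the corresponding bases. Thus $\Phi_y(E\cap s(u'))\subseteq\Phi_v(E)\cap s(y)$. The same inclusion for the complement of $E$ gives equality.
\end{proof}

These homomorphisms fit together. Taking suprema over all links $(u,v)$, define
\[
\Lambda_0=\sup s(v),\qquad\Phi(F)=\sup\Phi_v(F\cap s(u))\quad(F\subseteq\wt\Omega).
\]
For two links with bases $v_1,v_2$, apply Lemma \ref{solid} to each of them with $y=v_1|s(v_2)$. It shows that their homomorphisms agree on $s(v_1)\cap s(v_2)$. Hence $\Phi(F)\cap s(v)=\Phi_v(F\cap s(u))$ for every link. So $\Phi$ is a homomorphism from $\wt\Omega$ to $\Lambda_0$, and every link satisfies
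\begin{equation}\label{push}
\int_F\hat u^p=\int_{\Phi(F)}\hat v^p\qquad(F\subseteq\wt\Omega).
\end{equation}

\begin{lemma}\label{rev}
Let $(u,v)$ be a link and $\eps=\pm1$.
\begin{enumerate}[\rm(i)]
\item If $\eps u$ is a base, then its height is $\eps v$.
\item If $-u$ is a height, then $u$ is a base.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(u',\eps u)$ be a link. Both $u'$ and $v$ are disjoint from $u$, so \eqref{key} gives $\ip{Ju'}v=\eps\|u\|^p$. Since $\|u'\|=\|u\|=\|v\|$, the equality case of H\"older's inequality gives $u'=\eps v$.

(ii) Let $(-u,v')$ be a link. By \eqref{key}, $\ip{Jv'}v\le-\|u\|^p$, so $v'=-v$ in the same way. Hence $u-v\in\Lc$. Since also $u+v\in\K$, the pair $(v,u)$ is a link.
\end{proof}

\subsection{Reversible links}

Let $T_0$ be the supremum of the supports of all heights, and $Y_0$ that of all bases. Put $W=T_0\cap Y_0$. We show that $W$ carries the diagonal pairs.

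A nonzero link $(u,v)$ is a \emph{block of sign $\eps$} if $(\eps v,\eps u)$ is also a link. Its \emph{support} $\supp(u+v)$ then lies in $W$. The reversed link is a block of the same sign. By Lemmas \ref{solid} and \ref{rev}, so is every nonzero sublink. Reversing the sublinks of $(\eps v,\eps u)$, we see that every restriction of $v$ is the base of a sublink of $(u,v)$. Thus $\Phi_v$ is onto, and
\begin{equation}\label{U}
U(cu)=\Phi_v(c)v
\end{equation}
defines a disjointness preserving linear isometry of $L_p(\supp u)$ onto $L_p(\supp v)$.

\begin{lemma}\label{cover}
\begin{enumerate}[\rm(i)]
\item The height of a link is nonzero on a part of $W$ of positive measure if and only if its base is.
\item The set $W$ is the supremum of the supports of a family of blocks with disjoint supports.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $(u,v)$ and $(u_1,v_1)$ are links and that $E\subseteq\supp u\cap\supp v_1$ is non-null. Shrink $E$ so that $uv_1$ has a constant sign $\eps$ on it. Let $(\bar u,\bar v)$ be the sublink of $(u,v)$ with $\supp\bar u=E$. By Lemma \ref{solid}, $\eps\bar u$ is a base whose height has signed support in $s(u_1)$. By Lemma \ref{rev}, this height is $\eps\bar v$. So $(\bar u,\bar v)$ is a block, and
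\[
\emptyset\neq\supp\bar v\subseteq W\cap\supp v\cap\supp u_1 .
\]
Every non-null subset of $W$ contains such a set $E$, for suitable links. If the subset lies in the support of a given height, we may take that height for $u$. If it lies in the support of a given base, we may take that base for $v_1$. This proves (i). It also shows that every non-null subset of $W$ contains the support of the height of a block.

For (ii), choose a maximal family of blocks with disjoint supports, and let $W'$ be the supremum of these supports. If $W'\neq W$, take a block $(u,v)$ with $\supp u\subseteq W\setminus W'$. Then $\supp v\subseteq W'$, for otherwise a sublink could be added to the family. Passing to a sublink, we may assume that $\supp v$ lies in $\supp u_1$ or in $\supp v_1$ for a member $(u_1,v_1)$ of the family, and that $v(u_1+v_1)$ has constant sign on $\supp v$. Then
\[
\ip{J(v+u)}{v_1-u_1}\neq0\qquad\text{and}\qquad\ip{J(v-u)}{v_1+u_1}\ne0 .
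\]
But if $(u_1,v_1)$ has sign $1$, then $\pm(v_1-u_1)\in\Lc$, and the first number vanishes. If it has sign $-1$, then $\pm(v_1+u_1)\in\K$, and the second vanishes. This contradiction proves (ii).
\end{proof}

\begin{lemma}\label{block}
The support of a block splits into two parts, either of which may be null, with the following property. On each part, after changes of sign and the identification given by \eqref{U}, the cones $\K$ and $\Lc$ contain the first and the second cone, respectively, of a diagonal pair.
\end{lemma}

\begin{proof}
Exchanging $\K$ and $\Lc$ replaces each link $(u,v)$ by $(-u,v)$ and changes the sign of a block. It exchanges (D2) and (D3), and it preserves (D1) up to the sign of $g$. So we may assume that the block $(u,v)$ has sign $1$. We may also assume that $u\geq0$. Put $D=\supp u$.

For $0\le f\in L_p(D)$, both $(f,Uf)$ and $(Uf,f)$ are links, by \eqref{mult} and Lemmas \ref{solid} and \ref{rev}. Hence
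\begin{equation}\label{contain}
f+Uf\in\K\quad(0\le f\in L_p(D)),\qquad f-Uf\in\Lc\quad(f\in L_p(D)).
\end{equation}
Call a function \emph{symmetric} if its restriction to the support of the block has the form $g+Ug$. If $k\in\K$ restricts to $g+Ug'$, then
\[
0=\ip{J(f-Uf)}k=\ip{Jf}{g-g'}\qquad(f\in L_p(D)).
\]
So every element of $\K$ is symmetric.

Let $y=-(f+Uf)$ with $f\ge0$. Then $y$, $P_\K y$ and $P_\Lc y$ are symmetric. Hence so are the restrictions $k_0,l_0,v'$ of $y$ in its normal form. Suppose that $v'\ne0$. By Lemma \ref{solid}, $1_Dv'\neq0$ is the base of a link whose height $u''$ vanishes on $\supp v'$. The element $1_Dv'+u''$ of $\K$ agrees with $v'$ on $D\cap\supp v'$ and vanishes on the rest of $\supp v'$. It is therefore not symmetric, a contradiction. Thus $v'=u'=0$ and $y=k_0+l_0$.

For $f=u$ this gives a partition $D=D_1\cup D_2$ such that
\[
-(1_{D_1}u+U1_{D_1}u)\in\K,\qquad-(1_{D_2}u+U1_{D_2}u)\in\Lc .
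\]
For any $f\ge0$ supported in $D_1$, pairing $Jl_0$ with the first of these elements gives $l_0=0$, so $-(f+Uf)\in\K$. Similarly $-(f+Uf)\in\Lc$ for $f\ge0$ supported in $D_2$. Together with \eqref{contain}, this gives (D1) over $D_1$ and (D2) over $D_2$.
\end{proof}

\subsection{The classification of the Moreau pairs}

We are ready for the main result.

\begin{theorem}\label{main}
Let $X$ be a real $L_p$ space with $1<p<\infty$, $p\ne2$. Nonempty sets $\K,\Lc\subseteq X$ form a Moreau pair if and only if there is a disjointness preserving linear isometry of $X$ onto an $\ell_p$-sum of four $L_p$ spaces, some of which may be zero, that carries $(\K,\Lc)$ onto the direct sum of a Lorentz pair and of diagonal pairs of types {\rm(D1)}, {\rm(D2)} and {\rm(D3)}.
\end{theorem}

\begin{proof}
$\,$

\medskip\noindent\textbf{The sufficiency:}
This part is valid for $p=2$ as well. Conditions (a) and (b) of Proposition \ref{crit} pass to direct sums, so we check them for each model.

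For the diagonal pairs, (a) holds because $Jf+Jg$ has the sign of $f+g$. For (b), write $(f,g)=(a,a)+(b,-b)$. This is the required decomposition for (D1). For (D2) use it where $a\ge0$, and use $0+(f,g)$ elsewhere. Type (D3) follows by symmetry.

For a Lorentz pair, let $k=(t,y)\in\K$ and $l=(t',y')\in\Lc$. The function $(\widehat{y'})^{p-1}\hat y$ vanishes outside $\Lambda$. By the conditional H\"older inequality,
\[
\ip{Jy'}y\le\int_\Lambda(\widehat{y'})^{p-1}\hat y\le\int_TN(y')^{p-1}N(y)\le\int_T|t'|^{p-1}t .
\]
(For the middle step, apply H\"older's inequality on the sets $\Phi(E_i)$, where the $E_i$ form a countable partition of $T$ on whose members $N(y')/N(y)$ is nearly constant or undefined.) Hence $\ip{Jl}k\le0$, and similarly $\ip{Jk}l\le0$.

Now let $x=(t,y)$ be arbitrary and write $N=N(y)$. Define $\theta$ on $T$ by $\theta=(t+N)/(2N)$ where $|t|<N$, by $\theta=1$ where $t\ge N$, and by $\theta=0$ elsewhere. Put
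\begin{equation}\label{formula}
k=\Bigl(\max\Bigl\{t,\frac{t+N}2,0\Bigr\},\ \ \Phi(\theta)\,(y|\Lambda)+y|Z_\K\Bigr),\qquad l=x-k,
\end{equation}
where $\Phi(\theta)$ is evaluated at $(\omega,\sgn y(\omega))$. The values of $N(\cdot)$ on the second components of $k$ and $l$ are $\theta N$ and $(1-\theta)N$. Where $|t|<N$, their first components are $\theta N$ and $-(1-\theta)N$. Elsewhere they are $t,0$ if $\theta=1$ and $0,t$ if $\theta=0$. Thus $k\in\K$ and $l\in\Lc$. The contributions of $T$ and $Y$ to $\ip{Jl}k$ are $\mp\int\theta(1-\theta)^{p-1}N^p$, so they cancel. In the same way $\ip{Jk}l=0$.

\medskip\noindent\textbf{The necessity:}
Let $(\K,\Lc)$ be a Moreau pair. It suffices to find a pair $(\K',\Lc')$ of the stated form with $\K'\subseteq\K$ and $\Lc'\subseteq\Lc$. Indeed, $(\K',\Lc')$ is a Moreau pair by the first part, and \eqref{polar} then gives the reverse inclusions.

Lemmas \ref{cover} and \ref{block} provide the three diagonal summands on $W$, since $\K$ and $\Lc$ are closed under convergent sums. We construct a Lorentz pair on the remaining sets
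\[
T=T_0\setminus W,\qquad Y=\Omega\setminus T_0 .
\]
Every base vanishes on $T$, and every height vanishes on $Y$. By Lemma \ref{cover}(i), a link has its height supported in $T$ if and only if its base is supported in $Y$. Applying this to sublinks, and to the bases $1_Yv$ given by Lemma \ref{solid}, we obtain from \eqref{push} that
\[
\Phi(\wt T)=\Lambda,\qquad\text{where }\ \Lambda=\Lambda_0\cap\wt Y .
\]

Suppose that two heights had opposite signs on a non-null subset of $T$. By \eqref{mult}, some $w\ne0$ supported in $T$ would be a height together with $-w$. By Lemma \ref{rev}(ii), $w$ would be a base, which is impossible. So, after a change of signs on $T$, all heights are nonnegative there. Then $E\mapsto\Phi(E\times\{1\})$ is a homomorphism from $T$ to $\Lambda$. Let $N$ be associated with it as in Example \ref{lor}. We now examine three kinds of vectors through their normal forms.

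\smallskip
(1) \emph{If $0\le t\in L_p(T)$, then $t\in\K$ and $-t\in\Lc$.} In the normal form of $t$, the base $v'$ is supported in $T$. Hence $v'=u'=0$ and $t=k_0+l_0$. If $l_0\neq0$, there is a nonzero link $(u,v)$ with $s(u)\subseteq s(l_0)$. Then $\ip{Jl_0}{v+u}=\ip{Jl_0}u>0$, contrary to Proposition \ref{crit}(a). So $t\in\K$. For $-t$, pair $Jk_0$ with $v-u$ instead.

\smallskip
(2) \emph{If $s(y)\subseteq\Lambda$, then $(N(y),y)$ is a link.} Suppose that $k_0\ne0$ in the normal form of $y$. By Lemma \ref{solid} there is a nonzero link $(u,v)$ with $s(v)\subseteq s(k_0)$. Its height is supported in $T$, so $\ip{Jk_0}{v-u}>0$, a contradiction. Thus $k_0=0$, and similarly $l_0=0$. The height $u'$ is supported in $T$, where $y$ vanishes. Hence $y=v'$, and \eqref{push} gives $u'=N(y)$.

\smallskip
(3) Put
\[
Z=\wt Y\setminus\Lambda,\qquad Z_\K=\sup\{s(k):k\in\K,\ s(k)\subseteq Z\},\qquad Z_\Lc=Z\setminus Z_\K .
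\]
\emph{Then $s(y)\subseteq Z_\K$ implies $y\in\K$, and $s(y)\subseteq Z_\Lc$ implies $y\in\Lc$.} Whenever $s(y)\subseteq Z$, we have $s(v')\subseteq Z\cap\Lambda_0=\emptyset$, so $y=k_0+l_0$. If $s(y)\subseteq Z_\Lc$, then $k_0=0$ by the definition of $Z_\K$. If $s(y)\subseteq s(k)\subseteq Z$ for some $k\in\K$, then $l_0=0$ by \eqref{pos}. In particular, all restrictions of such a $k$ belong to $\K$. Finally, let $s(y)\subseteq Z_\K$ and suppose that $l_0\ne0$. Then $k|s(l_0)\neq0$ for some such $k$. This element of $\K$ has positive pairing with $Jl_0$, a contradiction.

\smallskip
An element of the first cone of the resulting Lorentz pair is
\[
(t-N(y))+(N(y)+y|\Lambda)+y|Z_\K,\qquad t\ge N(y).
\]
The three terms lie in $\K$ by (1), (2) and (3). In the same way the second cone is contained in $\Lc$. This completes the proof.
\end{proof}

Formula \eqref{formula} is the counterpart of the familiar formula for the projection onto the second-order cone. It should not be confused with the Euclidean projection onto a $p$-order cone, which is studied in \cite{MQC}.

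\begin{remark}
If $\K$ and $\Lc$ are subspaces, then {\rm(D2)} and {\rm(D3)} are absent, $T$ is null, and the Lorentz pair consists of two complementary bands. Hence $P_\K-P_\Lc$ is a linear isometry. By Example \ref{lin}, this recovers the theorem of \cite{BS,BL} for real scalars and $1<p<\infty$, $p\neq2$.
\end{remark}

\subsection{Consequences of the classification}

\begin{corollary}\label{mazur}
Let $1<p,q<\infty$ and $p\ne2$. The Mazur map $Sx=|x|^{p/q}\sgn x$ carries each Moreau pair of $L_p(\mu)$ onto a Moreau pair of $L_q(\mu)$. If $q\ne2$, this correspondence is a bijection.
\end{corollary}

\begin{proof}
The isometry constructed in Theorem \ref{main} is built from changes of sign and mappings \eqref{U}. Conjugation by $S$ turns such a mapping into the isometry $c\,Su\mapsto\Phi_v(c)Sv$ for the $L_q$ norm. The map $S$ preserves the relations defining the diagonal pairs. Also, $N(y)^{p/q}$ is the function $N(Sy)$ formed with exponent $q$. Thus the image is a direct sum of models, and the sufficiency part applies. If $q\ne2$, the same argument applies to $S^{-1}$.
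\end{proof}

\begin{corollary}\label{fin}
Let $1<p<\infty$, $p\ne2$, and let $\K\subseteq\ell_p^n$ be a nonempty closed convex set. Then $I-P_\K$ is a metric projection if and only if, after a permutation and changes of sign of the coordinates, $\K$ is a product of copies of the planar cones $\{f=g\}$, $\{f=g\ge0\}$, $\{f+g\le0\}$ and of one cone of the form
\[
t_a\ge N_a(y):=\Bigl(\sum_{(j,\eps)\in\Lambda_a}\bigl((\eps y_j)^+\bigr)^p\Bigr)^{1/p}\quad(a\in T),\qquad
\eps y_j\le0\quad((j,\eps)\in Z_\Lc).
\]
Here the $\Lambda_a$ and $Z_\Lc$ are pairwise disjoint, possibly empty, sets of signed indices. In particular, $\ell_p^n$ has finitely many Moreau pairs.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\Lambda_a=\Phi(\{a\})$. In $\ell_p^n$, the mappings \eqref{U} are signed bijections between sets of coordinates.
\end{proof}

The next corollary describes the decompositions which have the shape $x=x^+-x^-$ of the Riesz decomposition.

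\begin{corollary}\label{self}
Let $1<p<\infty$, $p\ne2$, and let $\K\subseteq X$ be a nonempty closed convex set. The identity
\[
x=P_\K x-P_\K(-x)\qquad(x\in X)
\]
holds if and only if there are a partition $\Omega=T\cup Y$ and a homomorphism $\Phi$ from $T$ to $Y$ such that, after a change of signs,
\[
\K=\Bigl\{(t,y):t\ge0,\ \int_Et^p\ge\int_{\Phi(E)}|y|^p\ \text{ for all }E\subseteq T\Bigr\}.
\]
In $\ell_p^n$ these are the products of $p$-order cones, up to the order and signs of the coordinates.
\end{corollary}

\begin{proof}
The identity says that $(\K,-\K)$ is a Moreau pair. The displayed cone and its negative form a Lorentz pair, which proves sufficiency.

Conversely, no diagonal pair in a nonzero space has $\Lc=-\K$. So $(\K,-\K)$ is a Lorentz pair. Comparing the second components of the two cones, we see that the reflection $(\omega,\eps)\mapsto(\omega,-\eps)$ exchanges $Z_\K$ and $Z_\Lc$ and preserves $\Lambda$. On the coordinates under $Z_\K$, the cone imposes only a sign condition. After a change of signs they can be moved to $T$, with empty image under $\Phi$. Now $\Lambda=\wt Y$. Since $(N(y),y)\in\K$ implies $(-N(y),-y)\in\Lc$, we have $N(-y)\le N(y)$ for all $y$. Thus $N$ is even, and every set $\Phi(E)$ is invariant under the reflection. This gives the stated form.
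\end{proof}

Finally, we return to the generalized projections $P^\varphi_{\mathcal C}x$ of \cite{NN}, obtained by minimizing $\varphi(x-y)$ over $y\in\mathcal C\subseteq\R^n$. We use two known facts, valid for a nonnegative, differentiable, strictly convex $\varphi$ with $\varphi(0)=0$ and a nonempty closed convex set $\mathcal C$. First, if $I-P^\varphi_{\mathcal C}$ is a retraction, then $\mathcal C$ is a cone \cite[Theorem 4]{NN}. Second, if $\mathcal C$ is a cone and $k\in\mathcal C$, then $k=P^\varphi_{\mathcal C}(k+l)$ exactly when $\ip{\nabla\varphi(l)}{k'}\le0$ for all $k'\in\mathcal C$, with equality for $k'=k$ \cite[Theorem 5]{FN}.

\begin{corollary}\label{cost}
Let $\varphi(x)=\sum_{i=1}^nf(x_i)$, where $f:\R\to\R$ is even, differentiable and strictly convex, with $f(0)=0$. Suppose that for some $1<p<\infty$, $p\ne2$,
\[
f'(\lambda s)/f'(\lambda)\to s^{p-1}\qquad(s>0)
\]
as $\lambda\to0^+$ or as $\lambda\to\infty$, and that $f$ is not a multiple of $|s|^p$. Then nonempty closed convex sets $\K,\Lc\subseteq\R^n$ satisfy $P^\varphi_\K+P^\varphi_\Lc=I$ if and only if they form a Moreau pair of $\ell_p^n$ in which each $N_a$ depends on at most one coordinate. These pairs are polyhedral and do not depend on $f$.
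\end{corollary}

\begin{proof}
Suppose that $P^\varphi_\K+P^\varphi_\Lc=I$. By the first fact, both sets are cones. The set $\M_\varphi$ of decompositions $(k,l)$ is described by the second fact for $\K$, which is invariant under positive scaling of $k$. It is also described by the second fact for $\Lc$, which is invariant under positive scaling of $l$. Hence, for $(k,l)\in\M_\varphi$ and $\lambda>0$, we have $\ip{\nabla\varphi(\lambda l)}{k'}\le0$ for all $k'\in\K$, with equality for $k'=k$. Divide by $f'(\lambda)$ and pass to the limit, and do the same with $\K$ and $\Lc$ exchanged. By Proposition \ref{crit}, the pair is a Moreau pair of $\ell_p^n$, and $\M=\M_\varphi$.

Suppose that some $\Lambda_a$ contains signed indices of two different coordinates. The links with base supported on these two signed indices give
\[
s_1f'(s_1)+s_2f'(s_2)=sf'(s)\qquad\text{whenever } s_1,s_2,s>0,\ \ s_1^p+s_2^p=s^p.
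\]
So the increasing function $t\mapsto t^{1/p}f'(t^{1/p})$ is additive, hence linear. This makes $f$ a multiple of $|s|^p$, contrary to the hypothesis.

Conversely, suppose that each $N_a$ depends on at most one coordinate. Then the sufficiency proof of Theorem \ref{main} works with $f'$ in place of $J$ and with the same decompositions. Indeed, $f'$ is odd and increasing, and the H\"older step concerns at most one nonzero term for each $a$. The second fact now gives $P^\varphi_\K+P^\varphi_\Lc=I$.
\end{proof}

\section{Final Remarks}

In a Hilbert space every closed convex cone takes part in a Moreau decomposition. Theorem \ref{main} shows exactly what survives when the exponent moves away from $2$. The surviving decompositions are independent of the exponent in the sense of Corollary \ref{mazur}. Taking $q=2$ there, each of them comes from a pair of mutually polar cones of $L_2$. Their curvature, when they have any, comes from $p$-order cones. Corollary \ref{cost} shows that, within the class of separable functions considered there, curved examples require an exact power.

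The assumption $p\ne2$ enters the proof of Theorem \ref{main} only through Lemma \ref{split}. The two minimization problems weight the coordinates by $|l|^{p-2}$ and $|k|^{p-2}$, and the quotient of these weights separates the values of $|l|/|k|$ precisely when $p\neq2$.

We have not treated $p=1$ and $p=\infty$, where nearest points need not be unique. Nor have we treated complex or Hilbert space valued $L_p$ spaces, or the Schatten classes. In the latter settings the two weights become operators which need not commute, and it would be interesting to know what replaces Lemma \ref{split}.

\end{document}
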